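\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\F}{{\rm F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Optimal use of error-free rows by a refined projection\\
in errors-in-variables linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the errors-in-variables model $AX\approx B$ in which some rows and columns are free of noise.
The standard estimator is the constrained total least squares solution.
We show that it wastes information: it can be inconsistent although $X$ is estimable,
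and it can estimate a coefficient arbitrarily less accurately than if the exact rows were ignored.
We replace its Rayleigh--Ritz step by a refined projection and prove that the resulting estimator is optimal.
It is consistent under an explicit condition on the Gram matrix of the design,
and no estimator is consistent for all such designs when the condition fails.
For Gaussian errors it is asymptotically minimax, with the exact constant, whenever the condition holds.
We also determine the minimax rate when the dimensions and the number of exact rows grow,
and show that the same estimator attains it.
\end{abstract}

\section{Introduction}
Fitting a linear relation to measured data leads to an overdetermined system $AX\approx B$,
where both $A\in\R^{m\times n}$ and $B\in\R^{m\times\ell}$ carry noise.
The usual estimate of $X$ is the total least squares (TLS) solution~\cite{GV1980},
whose large sample theory goes back to Gleser~\cite{Gleser1981}.

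Often a part of the data is exact. We suppose that $k$ columns of $A$ are free of noise
and that $j$ further rows $A_0X=B_0$ are known exactly,
for instance from calibration samples or conservation laws.
The corresponding constrained TLS (CTLS) problem was solved numerically in~\cite{Demmel1987,Huffel1991}.
The strong consistency of its solution stayed open until Aishima~\cite{Aishima2023a} proved it,
together with that of a second estimator, by means of orthogonal projections.

Consistency does not tell us what the exact rows are worth.
For which designs can $X$ be estimated at all? How accurately? Does the CTLS solution reach these limits?
We answer these questions, and the answer to the last one is negative.
The reason can be seen in the projection used in~\cite{Aishima2023a}.
CTLS projects each noisy row onto the null space of $[A_0\ B_0]$ and discards the other $j$ coordinates.
When $k=0$, the noise in the discarded coordinates is uncorrelated with the residual $AX-B$,
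precisely because $A_0X=B_0$.
Thus an exact row does two things. It removes unknowns, and it creates an instrumental variable.
CTLS uses only the first.

The remedy is simple. Let $G=[A\ B]^{\top}[A\ B]$, let $D$ be the diagonal projector onto the noisy columns,
and let $\mu$ be the smallest eigenvalue of the pencil $(G,D)$.
CTLS applies the Rayleigh--Ritz procedure to $G$. We apply it to
\[
H=(G-\mu D)\,G^{-1}(G-\mu D).
\]
Let $S$ be the Gram matrix of the noise-free version of $A$, let $D_0$ be the leading $n\times n$ block of $D$,
and let the columns of $N$ be an orthonormal basis of $\ker A_0$.
Our results show that the problem is governed by
\begin{equation}\label{eq:lambda}
\lambda_m=\lambda_{\min}\bigl(N^{\top}S\,(S+mD_0)^{-1}S\,N\bigr).
\end{equation}
\begin{itemize}
\item The new estimator is consistent if $\lambda_m\to\infty$ and the errors have four moments (Theorem~\ref{thm:cons}).
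If $\lambda_m\not\to\infty$, no estimator is consistent for all designs with these Gram matrices (Theorem~\ref{thm:nec}).
\item For Gaussian errors, $\lambda_m\to\infty$ alone implies that the estimator is asymptotically normal
and locally minimax with the exact constant (Theorems~\ref{thm:normal} and~\ref{thm:eff}).
The matrix $S$ may be singular, and its eigenvalues may grow at unrelated rates.
\item The same criterion is minimax up to a constant factor under any compact convex constraint on $X$ (Theorem~\ref{thm:convex}).
\item CTLS attains the optimal information matrix only if $\ker A_0$ is invariant under a certain matrix,
and it can be inconsistent while the new estimator converges as fast as least squares with a noise-free $A$ (Section~\ref{sec:ctls}).
\item For $k=0$, Gaussian errors and growing dimensions, the minimax squared error is of order
$\min\{1,(n+\ell-j)(\lambda_m+j)/\lambda_m^2\}$, and the new estimator attains it (Theorem~\ref{thm:high}).
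\end{itemize}

Section~\ref{sec:prev} reviews earlier work, and Section~\ref{sec:aim} introduces the information matrix of the problem.
Section~\ref{sec:est} constructs and analyzes the estimator, and Section~\ref{sec:opt} proves its optimality.
Section~\ref{sec:ctls} compares it with CTLS, Section~\ref{sec:high} treats growing dimensions,
and Section~\ref{sec:conclusion} concludes.

\section{Previous study}\label{sec:prev}
We first fix the model and recall what is known about it.
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm,
$\langle M,M'\rangle=\tr(M^{\top}M')$, and $\preceq$ is the positive semidefinite order.

\subsection{The regression model and the CTLS solution}
Let $p=n+\ell$, $0\le k\le n$, $D=\diag(0_{k\times k},I_{p-k})$ and $D_0=\diag(0_{k\times k},I_{n-k})$.
We observe $A_0\in\R^{j\times n}$ of rank $j$, where $0\le j<n$, together with
\begin{equation}\label{eq:model}
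B_0=A_0X,\qquad C=[A\ \ B]=\bar C+E\in\R^{m\times p},\qquad \bar C=[\bar A\ \ \bar AX].
\end{equation}
Thus $m$ counts only the noisy rows.
The design $\bar A$ is unknown and nonrandom, and $S=\bar A^{\top}\bar A$.
We always assume that the first $k$ columns of $\bar A$ are linearly independent.
We use three successively stronger assumptions on the noise.

\begin{assumption}\label{as:2}
The rows of $E$ are the first $m$ terms of an i.i.d.\ sequence with mean zero and covariance $\sigma^2D$, where $\sigma>0$.
\end{assumption}
\begin{assumption}\label{as:4}
Assumption~\ref{as:2} holds, and the rows have finite fourth moments.
\end{assumption}
\begin{assumption}\label{as:G}
Assumption~\ref{as:2} holds, and the rows are Gaussian.
\end{assumption}

In particular $E=ED$. Let $\mathcal X=\{X':A_0X'=B_0\}$.
Let the columns of $N\in\R^{n\times d}$, $d=n-j$, and of $P\in\R^{p\times(p-j)}$
be orthonormal bases of $\ker A_0$ and $\ker[A_0\ B_0]$. Put
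\[
G=C^{\top}C,\qquad Y=\begin{bmatrix}X\\-I\end{bmatrix},\qquad W=Y^{\top}DY\succeq I,
\]
and define $Y'$, $W'$ from any $X'$ in the same way.
The smallest perturbation of the noisy columns that makes $AX'=B$ hold has squared Frobenius norm
$\tr(W'^{-1}Y'^{\top}GY')$. CTLS minimizes this over $\mathcal X$. It is computed from the problem
\begin{equation}\label{eq:ctls}
\min_{Z\in\R^{p\times\ell}}\tr(Z^{\top}GZ)\quad\text{subject to}\quad [A_0\ B_0]Z=0,\quad Z^{\top}DZ=I,
\end{equation}
which is the Rayleigh--Ritz procedure for $(G,D)$ on $\ran P$.
If $Z_{\rm up}$ and $Z_{\rm low}$ are the first $n$ and last $\ell$ rows of a minimizer, then
$X_{\rm ctls}=-Z_{\rm up}Z_{\rm low}^{-1}$.
Here and below, minimizers are selected measurably,
and an estimator is set to a fixed point of $\mathcal X$ if $Z_{\rm low}$ is singular.

\subsection{Known consistency results}
Without exact rows, Gleser's condition that $m^{-1}S$ have a positive definite limit
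was weakened in~\cite{KVH2004} and then by Shklyar.

\begin{theorem}[{\cite[Theorem~3.5]{Shklyar2018}}]
Let $j=0$. Under Assumption~\ref{as:4}, if $m^{-1/2}\lambda_{\min}(S)\to\infty$, then $X_{\rm ctls}\to X$ in probability.
\end{theorem}

With exact rows, the known result reads as follows in our notation.

\begin{theorem}[\cite{Aishima2023a}]\label{thm:Aishima}
Under Assumption~\ref{as:2}, if $m^{-1}N^{\top}SN$ has a positive definite limit, then $X_{\rm ctls}\to X$ with probability one.
\end{theorem}

The second estimator of~\cite{Aishima2023a} uses the Ritz vectors of a shifted matrix $G-\mu D$.
For $k=0$ it coincides with $X_{\rm ctls}$.
The case where $X$ is not unique is treated in~\cite{Aishima2023b}.
These papers give no lower bounds.

\subsection{Efficiency and related ideas}
For regular designs without exact rows, Gleser~\cite{Gleser1981} found the limit law of TLS,
and Nussbaum~\cite{Nussbaum1984} proved an asymptotic minimax bound.
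Estimators under exact linear restrictions are compared in~\cite{SGM2007},
again for regular designs and with further knowledge of the error covariance.

The form of $H$ has several precedents.
Minimizing a shifted residual over a subspace is the idea of Jia's refined Ritz vectors~\cite{Jia1997}.
The weight $G^{-1}$ is the one suggested by the generalized method of moments~\cite{Hansen1982},
and for regular designs that theory already leads one to expect a gain over CTLS.
For $k=0$, the form $z^{\top}Hz$ is proportional to Anderson's statistic~\cite{Anderson1963}
for testing that $z$ is a principal axis, which is studied for nearly equal eigenvalues in~\cite{PRV2020}.
Our contribution is to show that this form solves the constrained estimation problem optimally,
with no regularity condition on the design.
In particular, the unconstrained TLS solution may be inconsistent, so that it cannot serve as a preliminary estimate.

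\section{Problem setting and the aim of this study}\label{sec:aim}
Our aim is to find the best accuracy attainable in~\eqref{eq:model} as a function of $S$.
Until Section~\ref{sec:high}, the quantities $n,\ell,k,A_0,B_0$ and the law of the errors are fixed,
while $\bar A$ may depend on $m$ in any way. The estimator will not use $\sigma$ or $S$.

Put $s=\sigma\sqrt m$ and $L=[I\ \ X]$, so that $\bar C=\bar AL$ and $LY=0$. Define
\[
\bar F=\bar C^{\top}\bar C,\qquad \bar G=\Ex\, G=\bar F+s^2D,\qquad \bar H=\bar F\bar G^{-1}\bar F .
\]
Let $X_2$ consist of the last $n-k$ rows of $X$, let $\Omega=\diag(0_{k\times k},(I+X_2X_2^{\top})^{-1})$, and put
\[
J=S(S+s^2\Omega)^{-1}S,\qquad J_N=N^{\top}JN,\qquad J_0=S(S+mD_0)^{-1}S .
\]
The inverses exist because the first $k$ columns of $\bar A$ are independent.
The matrix $J_N$ will turn out to be the information matrix, and $\lambda_m=\lambda_{\min}(N^{\top}J_0N)$.
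We often use the identity
\begin{equation}\label{eq:var}
x^{\top}M^{-1}x=\max_b\,(2b^{\top}x-b^{\top}Mb)\qquad(M\succ0).
\end{equation}

\begin{lemma}\label{lem:H}
{\rm (a)} Let $z\in\R^p$ and $b=\bar G^{-1}\bar Fz$. Then $Y^{\top}Db=0$ and
\[
z^{\top}\bar Hz=\|\bar Cb\|^2+s^2\|Db\|^2,\qquad
\|\bar C(z-b)\|^2\le\|\bar Cz\|^2-z^{\top}\bar Hz\le s^2\|Dz\|^2 .
\]
{\rm (b)} We have $\bar H=L^{\top}JL$ and $c^{-1}J_0\preceq J\preceq cJ_0$,
where $c$ depends only on $\sigma$ and an upper bound for $\|X\|$. If $\sigma=1$, then $J\succeq J_0$.
\end{lemma}
\begin{proof}
(a) Since $\bar FY=0$, we have $s^2DY=\bar GY$, and hence $s^2Y^{\top}Db=Y^{\top}\bar Fz=0$.
The next identity is $z^{\top}\bar Hz=b^{\top}\bar Gb$.
By~\eqref{eq:var}, the function $b'\mapsto\|\bar C(z-b')\|^2+s^2\|Db'\|^2$
has minimum $\|\bar Cz\|^2-z^{\top}\bar Hz$, attained at $b'=b$.
Evaluating it at $b$ and at $z$ gives the two inequalities.

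(b) The minimum of $\|Db\|^2$ subject to $Lb=\beta$ is $\beta^{\top}\Omega\beta$.
Hence~\eqref{eq:var} gives
\[
z^{\top}\bar Hz=\max_\beta\{2\beta^{\top}SLz-\beta^{\top}(S+s^2\Omega)\beta\}=z^{\top}L^{\top}JLz .
\]
The comparisons follow from $(1+\|X\|^2)^{-1}D_0\preceq\Omega\preceq D_0$.
\end{proof}

Let $\Pi$ be the orthogonal projector onto $\ran\bar C=\ran\bar A$.
The noise enters our error bounds through the single number
\[
\eta=\|\Pi E\|+s^{-1}\|E^{\top}E-s^2D\| .
\]

\begin{lemma}\label{lem:eta}
Under Assumption~\ref{as:2}, $\eta^2=o(m)$ with probability one.
Under Assumption~\ref{as:4}, $\Ex\,\eta^2$ is bounded uniformly in $m$ and $\bar A$.
If, in addition, the rows of $\bar A$ are the first $m$ terms of a fixed sequence,
then $\eta^2=O(\log(m+\|S\|))$ with probability one.
\end{lemma}
\begin{proof}
The strong law gives $\|E^{\top}E-s^2D\|=o(m)$.
By truncating and centering, write each row as $e=e'+e''$, where $e'$ is bounded with mean zero
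and $\Ex\|e''\|^2$ is as small as we like. Write $E=E'+E''$ accordingly.
Hoeffding's inequality, applied in an orthonormal basis of $\ran\bar A$,
and the Borel--Cantelli lemma give $\|\Pi E'\|^2=O(\log m)$.
Moreover $m^{-1}\|\Pi E''\|^2\le m^{-1}\|E''\|_\F^2\to\Ex\|e''\|^2$. This proves the first claim.

The second follows from $\Ex\|\Pi E\|_\F^2\le np\sigma^2$ and $\Ex\|E^{\top}E-s^2D\|_\F^2\le m\,\Ex\|e\|^4$.

For the third, the law of the iterated logarithm bounds the second term of $\eta$.
For the first term we use~\cite[Lemma~1]{LW1982}.
It states that, for a design obtained by appending rows and eventually of full column rank,
and for a martingale difference vector $\epsilon$ with bounded conditional moments of some order above two,
$\|\Pi\epsilon\|^2=O(\log(2+\|S\|))$ with probability one.
We apply it to each column of $E$ and to a maximal set of eventually independent columns of $\bar A$.
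\end{proof}

\section{The proposed estimator using a refined projection}\label{sec:est}

\subsection{Design of the estimator}
Define
\[
\mu=\min\{z^{\top}Gz:z^{\top}Dz=1\},\qquad F=G-\mu D,\qquad H=FG^{-1}F=G-2\mu D+\mu^2DG^{-1}D .
\]
If $G$ is singular, then $\mu=0$, and we put $H=G$. Since $0\preceq F\preceq G$, we always have
\begin{equation}\label{eq:order}
G-2\mu D\preceq H\preceq G .
\end{equation}
Let $\widehat Z$ solve~\eqref{eq:ctls} with $H$ in place of $G$.
A minimizer exists by~\eqref{eq:order}, because $G$ is positive definite on $\ker D$.
The proposed estimator is
\[
\widehat X=-\widehat Z_{\rm up}\widehat Z_{\rm low}^{-1}.
\]
Whenever $\widehat Z_{\rm low}$ is nonsingular, $\widehat X$ minimizes over $\mathcal X$ the criterion
\[
q(X')=\tr(W'^{-1}Y'^{\top}HY').
\]

No new algorithm is needed. Let $C=QR$ be a thin QR decomposition of full rank,
and let $R_{22}$ be the trailing $(p-k)\times(p-k)$ block of $R$.
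Then $\mu=\lambda_{\min}(R_{22}^{\top}R_{22})$ and $DG^{-1}D=\diag(0,R_{22}^{-1}R_{22}^{-\top})$.
Hence \emph{$\widehat X$ is the CTLS solution obtained after appending the rows $[\,0\ \ \mu R_{22}^{-\top}]$ to $C$}.

\begin{lemma}\label{lem:j0}
If $j=0$, problem~\eqref{eq:ctls} has the same minimizers for $H$ as for $G$.
\end{lemma}
\begin{proof}
We may assume $\mu>0$. In both problems the first $k$ rows of $Z$ are chosen to annihilate the first $k$ rows of $RZ$.
What remains, up to a constant, is trace minimization for $K=R_{22}^{\top}R_{22}$ in one problem and for $K+\mu^2K^{-1}$ in the other.
The function $t+\mu^2/t$ is strictly increasing on $[\mu,\infty)$, which contains the spectrum of $K$.
\end{proof}

\subsection{Deterministic error analysis}
The next lemma shows that $H$ approximates $\bar H$ with an error that does not depend on the size or the conditioning of the design.

\begin{lemma}\label{lem:det}
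Suppose that $\delta:=\eta/s\le1/4$. Then
$(1-2\delta)\bar G\preceq G\preceq(1+2\delta)\bar G$ and $|\mu-s^2|\le2\eta s$.
For every $z\in\R^p$,
\begin{align}
\|\bar G^{-1/2}(F-\bar F)z\|&\le\delta\|\bar H^{1/2}z\|+4\eta\|Dz\|,\label{eq:det1}\\
\|\bar H^{1/2}z\|&\le2\|H^{1/2}z\|+6\eta\|Dz\|,\label{eq:det2}\\
\|H^{1/2}z\|&\le6\eta\|Dz\|\qquad\text{if }\bar Cz=0.\label{eq:det3}
\end{align}
\end{lemma}
\begin{proof}
We have $\|\bar C\bar G^{-1/2}\|\le1$, $\|D\bar G^{-1/2}\|\le s^{-1}$, and
\[
G-\bar G=\bar C^{\top}(\Pi E)D+D(\Pi E)^{\top}\bar C+D(E^{\top}E-s^2D)D .
\]
Therefore $\|\bar G^{-1/2}(G-\bar G)\bar G^{-1/2}\|\le2\delta$.
Since $\bar C$ has a null vector outside $\ker D$, the minimum of $z^{\top}\bar Gz$ subject to $z^{\top}Dz=1$ is $s^2$.
Hence $|\mu-s^2|\le2\delta s^2$.
From the same expansion and $F-\bar F=G-\bar G-(\mu-s^2)D$, we obtain
\[
\|\bar G^{-1/2}(F-\bar F)z\|\le\eta\|Dz\|+\delta\|\bar Cz\|+2\eta\|Dz\| .
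\]
Lemma~\ref{lem:H}(a) gives $\|\bar Cz\|\le\|\bar H^{1/2}z\|+s\|Dz\|$, which proves~\eqref{eq:det1}.
Finally, $\|\bar H^{1/2}z\|=\|\bar G^{-1/2}\bar Fz\|$ and
\[
\sqrt{2/3}\,\|\bar G^{-1/2}Fz\|\le\|H^{1/2}z\|\le\sqrt2\,\|\bar G^{-1/2}Fz\| .
\]
Together with~\eqref{eq:det1}, these relations give~\eqref{eq:det2} and~\eqref{eq:det3}.
\end{proof}

\begin{lemma}\label{lem:err}
For every $E=ED$ and every $Z$ with $Z^{\top}DZ=I$ and $\tr(Z^{\top}HZ)\le q(X)$,
\begin{equation}\label{eq:err}
\|J^{1/2}LZ\|_\F\le18\sqrt\ell\,\eta .
\end{equation}
In particular this holds for $\widehat Z$. The matrix $\Delta=L\widehat Z$ satisfies $A_0\Delta=0$.
If $\|\Delta\|\le1/2$, then $\|\widehat Z_{\rm low}^{-1}\|\le2\|W\|^{1/2}$ and $\widehat X-X=-\Delta\widehat Z_{\rm low}^{-1}$.
\end{lemma}
\begin{proof}
The left side of~\eqref{eq:err} equals $\|\bar H^{1/2}Z\|_\F$.
If $\delta\le1/4$, then~\eqref{eq:det3} gives $q(X)\le36\ell\eta^2$,
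and~\eqref{eq:err} follows by applying~\eqref{eq:det2} to each column of $Z$.
If $\delta>1/4$, then $\|E\|^2\le s^2+s\eta\le20\eta^2$.
Since $CY=EY$, we have $\mu\le\|E\|^2$, and~\eqref{eq:order} gives
$q(X)\le\ell\|E\|^2$ and $\|CZ\|_\F^2\le3\ell\|E\|^2$. Hence
\[
\|\bar H^{1/2}Z\|_\F\le\|\bar CZ\|_\F\le(1+\sqrt3)\sqrt\ell\,\|E\|\le18\sqrt\ell\,\eta .
\]

The bound applies to $\widehat Z$ because $YW^{-1/2}$ is feasible.
Next, $A_0\Delta=[A_0\ B_0]\widehat Z=0$ and
$\widehat Z=\left[\begin{smallmatrix}\Delta\\0\end{smallmatrix}\right]-Y\widehat Z_{\rm low}$.
For a unit vector $u$ this gives $1=\|D\widehat Zu\|\le\|\Delta\|+\|W\|^{1/2}\|\widehat Z_{\rm low}u\|$,
and the last assertions follow.
\end{proof}

\subsection{Consistency and asymptotic normality}

\begin{theorem}[Consistency]\label{thm:cons}
Let $\lambda_m$ be given by~\eqref{eq:lambda}.
\begin{itemize}
\item[\rm(i)] Under Assumption~\ref{as:4}, if $\lambda_m\to\infty$, then $\|J^{1/2}(\widehat X-X)\|_\F=O_P(1)$.
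In particular, $\widehat X-X=O_P(\lambda_m^{-1/2})$.
\item[\rm(ii)] Under Assumption~\ref{as:4}, if the rows of $\bar A$ are the first $m$ terms of a fixed sequence
and $\lambda_m/\log(m+\|S\|)\to\infty$, then $\widehat X\to X$ with probability one.
\item[\rm(iii)] Under Assumption~\ref{as:2}, if $\liminf\lambda_m/m>0$, then $\widehat X\to X$ with probability one.
\end{itemize}
\end{theorem}
\begin{proof}
The columns of $\Delta$ lie in $\ran N$.
Lemmas~\ref{lem:H}(b) and~\ref{lem:err} thus give $\|\Delta\|_\F^2\le c\eta^2/\lambda_m$.
By Lemma~\ref{lem:eta}, this tends to zero in probability in case (i), and with probability one in cases (ii) and (iii).
On the event $\|\Delta\|\le1/2$, Lemma~\ref{lem:err} gives $\|\widehat X-X\|\le2\|W\|^{1/2}\|\Delta\|$ and
$\|J^{1/2}(\widehat X-X)\|_\F\le36(\ell\|W\|)^{1/2}\eta$.
\end{proof}

By~\eqref{eq:var}, $z^{\top}J_0z\ge(z^{\top}Sz)^2/(z^{\top}Sz+m)$ for unit vectors $z$.
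Hence (iii) applies under the hypotheses of Theorem~\ref{thm:Aishima}.
For $j=k=0$, the condition $\lambda_m\to\infty$ is Shklyar's condition.
For $k=n$, it is the condition $\lambda_{\min}(N^{\top}SN)\to\infty$ of ordinary least squares.
Note also that the proof of (i) remains valid when $X$ depends on $m$ and stays bounded.

\begin{theorem}[Asymptotic normality]\label{thm:normal}
Suppose that Assumption~\ref{as:G} holds and $\lambda_m\to\infty$.
The matrix $X\in\mathcal X$ may depend on $m$, provided it stays bounded. Then
\[
\sigma^{-1}J_N^{1/2}N^{\top}(\widehat X-X)W^{-1/2}
\]
converges in distribution to a $d\times\ell$ matrix of independent standard normal variables.
\end{theorem}
\begin{proof}
Put
\begin{equation}\label{eq:V}
V=\begin{bmatrix}N\\0\end{bmatrix}J_N^{-1/2}\in\R^{p\times d},\qquad\text{so that}\quad V\to0,\quad V^{\top}\bar HV=I .
\end{equation}
Let $\widehat Y$ and $\widehat W$ correspond to $\widehat X$.
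Then $\widehat Y=Y+V\widehat\Theta$, where $\widehat\Theta=J_N^{1/2}N^{\top}(\widehat X-X)=O_P(1)$ by Theorem~\ref{thm:cons}(i).
With probability tending to one, $\widehat X$ minimizes $q$ on $\mathcal X$, and the first order condition is
\[
V^{\top}H\widehat Y=V^{\top}D\widehat Y\,\widehat W^{-1}\widehat Y^{\top}H\widehat Y .
\]
The right side is $o_P(1)$, since $V\to0$ and $q(\widehat X)\le q(X)=O_P(1)$.
Lemmas~\ref{lem:eta} and~\ref{lem:det} give
\[
\bar G^{1/2}G^{-1}\bar G^{1/2}=I+o_P(1),\qquad
\bar G^{-1/2}FV=\bar G^{-1/2}\bar FV+o_P(1),\qquad
\bar G^{-1/2}FY=O_P(1),
\]
and $\bar G^{-1/2}\bar FV$ has orthonormal columns.
With $\Gamma=\bar G^{-1}\bar FV$, we conclude that $V^{\top}HV=I+o_P(1)$ and $V^{\top}HY=\Gamma^{\top}FY+o_P(1)$.
By Lemma~\ref{lem:H}(a), $\Gamma^{\top}DY=0$. Hence $\Gamma^{\top}FY=(C\Gamma)^{\top}EY$ and
\[
\widehat\Theta=-(C\Gamma)^{\top}EY+o_P(1).
\]
The relation $\Gamma^{\top}DY=0$ also shows that the Gaussian matrices $C\Gamma$ and $EY$ are independent.
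Given $C\Gamma$, the columns of $\sigma^{-1}(C\Gamma)^{\top}EYW^{-1/2}$ are therefore independent centered normal vectors
with covariance $\Gamma^{\top}G\Gamma$. This matrix is $I+o_P(1)$, because $\Gamma^{\top}\bar G\Gamma=I$.
\end{proof}

\section{Optimality of the proposed estimator}\label{sec:opt}
The lower bounds in this section are proved under Assumption~\ref{as:G}.
They apply to all estimators, including those that know $\sigma$ and $S$.

We use the following reduction.
Replace $\bar A$ by $U\bar A$, where $U$ is a uniformly distributed $m\times m$ orthogonal matrix independent of $E$.
This does not change $S$. The data $U\bar C+E$ have the law of $U(\bar C+E)$, and hence the law of
$U\left[\begin{smallmatrix}G^{1/2}\\0\end{smallmatrix}\right]$ with $U$ independent of $G$.
Thus \emph{the risk of any estimator, averaged over the designs $U\bar A$, is the risk of a randomized function of $G$},
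and the randomization does not involve the parameters.

\subsection{An information inequality for the Gram matrix}
We need a sharp bound for the information in the noncentral Wishart matrix $G$, uniformly in the noncentrality.
The idea is to split a perturbation of $\bar C$ into two parts and to transfer one of them to the rows that contain only noise.

\begin{lemma}\label{lem:info}
There are $m_0$ and numbers $\epsilon_m\in[0,1]$ tending to zero, depending only on $p$, with the following property.
Let $m\ge m_0$, let $T\in\R^{p\times p}$ satisfy $T=TD$, and put $\Gamma=\bar G^{-1}\bar FT$.
Let $\Ex_t$ denote the expectation when $\bar C$ is replaced by $\bar C(I+tT)$.
Then, for every bounded measurable $f$,
\[
\Bigl(\frac{d}{dt}\Ex_tf(G)\Big|_{t=0}\Bigr)^2\le\mathcal I\cdot\Ex_0f(G)^2,\qquad
\mathcal I=(1+\epsilon_m)\bigl\{\sigma^{-2}\|\bar H^{1/2}T\|_\F^2+m\tr(\Gamma^2)+2p\|T\|_\F^2\bigr\}.
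\]
Moreover, $m\tr(\Gamma^2)\le m\|D\Gamma\|_\F^2\le\sigma^{-2}\|\bar H^{1/2}T\|_\F^2$.
\end{lemma}
\begin{proof}
Since $\Gamma=\Gamma D$, we have $\tr(\Gamma^2)=\tr((D\Gamma)^2)$. Lemma~\ref{lem:H}(a) gives
\begin{equation}\label{eq:split}
\|\bar H^{1/2}T\|_\F^2=\|\bar C\Gamma\|_\F^2+s^2\|D\Gamma\|_\F^2 ,
\end{equation}
and the last assertion follows.

After an orthogonal transformation of the rows, only the first $n$ rows of $\bar C$ can be nonzero.
Let $C_1=\bar C_1+E_1$ be the first $n$ rows of $C$. Then
$G=C_1^{\top}C_1+\diag(0_{k\times k},K)$, where $K$ is independent of $C_1$ and has the Wishart density
\[
w(K)\propto(\det K)^{a}\exp\bigl(-\tr K/(2\sigma^2)\bigr),\qquad a=(m-n-(p-k)-1)/2 .
\]
For large $m$, the extension of $w$ by zero is twice continuously differentiable on the symmetric matrices.
Differentiating the Gaussian density shows that the derivative in the lemma is $\sigma^{-2}\Ex[f(G)\langle E_1,\bar C_1T\rangle]$.

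Write $\bar C_1T=\bar C_1\Gamma+M$ with $M=\bar C_1(T-\Gamma)$.
Then $M=MD$ and $\bar C_1^{\top}M=\bar F(T-\Gamma)=s^2D\Gamma$.
Lemma~\ref{lem:H}(a) gives $\|M\|_\F\le s\|T\|_\F$.
The derivative of $G$ when $C_1$ moves in the direction $M$ is
\[
\Xi=C_1^{\top}M+M^{\top}C_1=s^2(D\Gamma+\Gamma^{\top}D)+E_1^{\top}M+M^{\top}E_1 .
\]
The point is that $\Xi=D\Xi D$, so the same change of $G$ can be produced by moving $K$.
We identify $\Xi$ with its trailing block and put $\zeta=-\partial_\Xi\log w(K)$, where $\partial_\Xi$ is the directional derivative.
For smooth $f$ of compact support, integration by parts, first in $E_1$ and then in $K$, gives
\[
\sigma^{-2}\Ex[f(G)\langle E_1,M\rangle]=\Ex[\partial_\Xi f(G)]=\Ex[f(G)\zeta].
\]
The outer expressions are integrals of $f$ against finite signed measures, so they agree for all bounded measurable $f$.
The derivative in the lemma therefore equals
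\begin{equation}\label{eq:score}
\Ex\bigl[f(G)\bigl(\sigma^{-2}\langle E_1,\bar C_1\Gamma\rangle+\zeta\bigr)\bigr].
\end{equation}

Given $C_1$, the variable $\zeta$ has mean zero, and
\[
\Ex[\zeta^2\mid C_1]=-\Ex[\partial_\Xi^2\log w(K)\mid C_1]
=a\,\Ex[\tr((K^{-1}\Xi)^2)\mid C_1]\le\frac m2\,\Ex\|K^{-1}\|^2\,\|\Xi\|_\F^2 .
\]
We have $s^4\,\Ex\|K^{-1}\|^2\to1$.
Indeed $K/s^2\to I$ in probability, and uniform integrability holds because each diagonal entry of $\sigma^2K^{-1}$
is the reciprocal of a $\chi^2$ variable with $2a+2$ degrees of freedom.
Choose $\epsilon_m$ so that $s^4\,\Ex\|K^{-1}\|^2\le1+\epsilon_m$. Since
\[
\Ex\|\Xi\|_\F^2\le2s^4\bigl(\|D\Gamma\|_\F^2+\tr(\Gamma^2)\bigr)+4p\sigma^2\|M\|_\F^2 ,
\]
we obtain $\Ex\,\zeta^2\le(1+\epsilon_m)\{m\|D\Gamma\|_\F^2+m\tr(\Gamma^2)+2p\|T\|_\F^2\}$.
The two summands in~\eqref{eq:score} are uncorrelated, and the first has second moment $\sigma^{-2}\|\bar C\Gamma\|_\F^2$.
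By~\eqref{eq:split}, their sum has second moment at most $\mathcal I$.
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Now fix $\bar A$ and move the coefficient along the segment from $X$ to $X'$, where $\|X\|_\F,\|X'\|_\F\le\rho$.
At each point of the segment Lemma~\ref{lem:info} applies with
$T=\left[\begin{smallmatrix}0&X'-X\\0&0\end{smallmatrix}\right]$,
and $\|\bar H^{1/2}T\|_\F=\|J^{1/2}(X'-X)\|_\F$.
Take $f$ to be an indicator function, integrate along the segment, and use Lemma~\ref{lem:H}(b).
For $m\ge m_0$, the total variation distance between the two laws of $G$ is then bounded by
\begin{equation}\label{eq:tv}
{\rm TV}(X,X')\le c_1\bigl(\|J_0^{1/2}(X'-X)\|_\F+\|X'-X\|_\F\bigr),\qquad c_1=c_1(p,\sigma,\rho).
\end{equation}

\subsection{Necessity of the design condition}
The next theorem shows that Theorem~\ref{thm:cons}(i) uses the weakest possible condition on the Gram matrices.

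\begin{theorem}[Necessity]\label{thm:nec}
Let Assumption~\ref{as:G} hold, and let $S=S_m$ be a sequence of Gram matrices with $\lambda_m\not\to\infty$.
For every sequence of estimators $\widetilde X$ and every nonempty relatively open set $\mathcal O\subset\mathcal X$,
there are $X\in\mathcal O$ and designs with Gram matrices $S_m$ for which $\widetilde X$ does not converge to $X$ in probability.
\end{theorem}
\begin{proof}
We may assume that $\mathcal O$ is bounded.
Along a subsequence, $\lambda_m\le\kappa^2$ for some $\kappa$.
Thus there are $\Delta_m\in\R^{n\times\ell}$ with $A_0\Delta_m=0$, $\|\Delta_m\|_\F=1$ and $\|J_0^{1/2}\Delta_m\|_\F\le\kappa$.
Choose a ball $\mathcal B$ of $\mathcal X$ and $t>0$ such that the closed $t$-neighborhood of $\mathcal B$ in $\mathcal X$ lies in $\mathcal O$
and $c_1t(\kappa+1)\le1/2$.
Let $r_m(X)$ be the probability that $\|\widetilde X-X\|_\F\ge t/2$, averaged over the designs $U\bar A$.
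By the reduction to $G$ and~\eqref{eq:tv},
\[
r_m(X)+r_m(X+t\Delta_m)\ge1/2\qquad(X\in\mathcal B)
\]
along the subsequence. Hence $\int_{\mathcal O}r_m\ge{\rm vol}(\mathcal B)/4$ there.
If the theorem were false, then by choosing a nearly worst design for each $m$ we would get $r_m(X)\to0$ for every $X\in\mathcal O$.
This contradicts the dominated convergence theorem.
\end{proof}

Neither Lemma~\ref{lem:err} nor~\eqref{eq:tv} needs the constraint on $X$ to be linear.
They therefore also cover norm bounds and sign constraints, alone or together with exact rows.
The answer is a modulus of continuity in the sense of~\cite{DL1991}.

\begin{theorem}[Convex constraints]\label{thm:convex}
Let $\mathcal K\subset\{X\in\mathcal X:\|X\|_\F\le\rho\}$ be nonempty, compact and convex,
and let $\widehat X_{\mathcal K}$ minimize $q$ over $\mathcal K$. Put
\[
\omega=\max\{\|X'-X\|_\F:X,X'\in\mathcal K,\ \|J_0^{1/2}(X'-X)\|_\F\le1\}.
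\]
Under Assumption~\ref{as:G} there is $c=c(p,\sigma,\rho)$ such that, for all $m\ge m_0$ and all $S$,
\[
c^{-1}\omega\le\inf_{\widetilde X}\sup\Ex\|\widetilde X-X\|_\F\le\sup\Ex\|\widehat X_{\mathcal K}-X\|_\F\le c\,\omega .
\]
The suprema are over $X\in\mathcal K$ and designs with $\bar A^{\top}\bar A=S$.
The upper bound also holds under Assumption~\ref{as:4}, with $c$ depending on the fourth moment.
\end{theorem}
\begin{proof}
Apply~\eqref{eq:err} to $Z=Y'W'^{-1/2}$ with $X'=\widehat X_{\mathcal K}$.
This gives $\|J_0^{1/2}(\widehat X_{\mathcal K}-X)\|_\F\le c'\eta$.
By convexity, $\|\widehat X_{\mathcal K}-X\|_\F\le\max\{1,c'\eta\}\,\omega$, and Lemma~\ref{lem:eta} yields the upper bound.
For the lower bound, let $X,X'$ attain $\omega$, and put $X''=X+t(X'-X)$ with $t=\min\{1,(2c_1(1+2\rho))^{-1}\}$.
Then ${\rm TV}(X,X'')\le1/2$ by~\eqref{eq:tv}.
By the triangle inequality, the averaged risks at $X$ and $X''$ sum to at least $\|X''-X\|_\F/2=t\omega/2$.
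\end{proof}

\subsection{The exact asymptotic constant}
Fix $X\in\mathcal X$ and designs with $\lambda_m\to\infty$.
Let $\Phi=\Phi_m\in\R^{n\times\ell}$ satisfy $N^{\top}\Phi\ne0$.
By Theorem~\ref{thm:normal}, $\langle\Phi,\widehat X-X\rangle/v_m$ is asymptotically standard normal, where
\[
v_m=\sigma\|J_N^{-1/2}N^{\top}\Phi W^{1/2}\|_\F .
\]
We show that $v_m$ cannot be improved on shrinking neighborhoods of the true parameter.
With $V$ as in~\eqref{eq:V} and $\Theta\in\R^{d\times\ell}$, $\|\Theta\|_\F\le\gamma$, define
\[
T_\Theta=-\sigma V\Theta W^{-1/2}Y^{\top}D,\qquad \bar C_\Theta=\bar C(I+T_\Theta),\qquad Y_\Theta=(I+T_\Theta)^{-1}Y .
\]
For fixed $\gamma$, $T_\Theta\to0$ uniformly.
The columns of $Y_\Theta-Y=-T_\Theta Y_\Theta$ lie in $\ran V$, so
$Y_\Theta=\left[\begin{smallmatrix}X_\Theta\\-I\end{smallmatrix}\right]$ with $X_\Theta\in\mathcal X$.
Moreover $\bar C_\Theta Y_\Theta=0$, and $\bar C_\Theta$ has the same first $k$ columns as $\bar C$.
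Thus each $U\bar C_\Theta$, with $U$ orthogonal, is a true data matrix of the model~\eqref{eq:model} with coefficient $X_\Theta$.
We define the local risk by
\[
\mathcal R_m(\widetilde X,\gamma)=\sup_{U,\ \|\Theta\|_\F\le\gamma}\Ex_{U\bar C_\Theta}
\min\bigl\{\langle\Phi,\widetilde X-X_\Theta\rangle^2/v_m^2,\ 9\gamma^2\bigr\}.
\]
The loss is truncated because estimators of TLS type need not have moments.

\begin{theorem}[Efficiency]\label{thm:eff}
Suppose that Assumption~\ref{as:G} holds and $\lambda_m\to\infty$.
For every $\gamma>0$ and every sequence of estimators $\widetilde X$,
\[
\liminf_{m\to\infty}\mathcal R_m(\widetilde X,\gamma)\ge\frac1{1+\pi^2/\gamma^2},\qquad
\limsup_{m\to\infty}\mathcal R_m(\widehat X,\gamma)\le1 .
\]
The bounds agree as $\gamma\to\infty$, so $\widehat X$ is locally asymptotically minimax for every linear functional of $X$.
\end{theorem}
\begin{proof}
All $o(1)$ terms are uniform in $\|\Theta\|_\F\le\gamma$.
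Let $Q=I+T_\Theta$ and $D_\Theta=Q^{-\top}DQ^{-1}$.
Since $Q^{-1}=I-Q^{-1}T_\Theta D$, we have $\|DQ^{-1}z\|=(1+o(1))\|Dz\|$ uniformly in $z$.
Hence, in the positive semidefinite order, the matrix $\bar H$ of the perturbed model satisfies
\begin{equation}\label{eq:Hloc}
\bar H_\Theta=Q^{\top}\bar F(\bar F+s^2D_\Theta)^{-1}\bar FQ=(1+o(1))\,Q^{\top}\bar HQ .
\end{equation}
Since $QV=V(I+o(1))$, it follows that $V^{\top}\bar H_\Theta V=I+o(1)$.
Thus $J_N$ changes only by a factor $1+o(1)$, and so does $W$.
Theorem~\ref{thm:normal}, applied along an arbitrary sequence of pairs $(U,\Theta)$, gives the upper bound.

For the lower bound put $\Theta_*=\sigma J_N^{-1/2}N^{\top}\Phi W^{1/2}/v_m$, so that $\|\Theta_*\|_\F=1$.
Let $T=T_{\Theta_*}$, and use the subscript $t$ for the model with $\Theta=t\Theta_*$, $|t|\le\gamma$. We have
\[
\frac{dY_t}{dt}=-T(I+tT)^{-2}Y=\sigma V\Theta_*(I+o(1))W^{1/2}.
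\]
Hence $\psi(t)=\langle\Phi,X_t\rangle/v_m$ satisfies $\psi'(t)=1+o(1)$.

At the point $t$, Lemma~\ref{lem:info} applies with $T_t=(I+tT)^{-1}T$ and $\Gamma_t=\bar G_t^{-1}\bar F_tT_t$.
We bound the three terms of $\mathcal I=\mathcal I_t$.
The rows of $W^{-1/2}Y^{\top}D$ are orthonormal, so~\eqref{eq:Hloc} and~\eqref{eq:V} give
\[
\sigma^{-2}\|\bar H_t^{1/2}T_t\|_\F^2=(1+o(1))\,\sigma^{-2}\|\bar H^{1/2}T\|_\F^2=1+o(1).
\]
Next, $\Gamma_t=\Gamma_t\Pi_Y$ for the orthogonal projector $\Pi_Y=DYW^{-1}Y^{\top}D$,
and $Y_t^{\top}D\Gamma_t=0$ by Lemma~\ref{lem:H}(a). Therefore
\[
m\tr(\Gamma_t^2)\le m\|\Pi_Y\Gamma_t\|_\F^2\le m\|(Y-Y_t)^{\top}D\Gamma_t\|_\F^2=o(1)\,m\|D\Gamma_t\|_\F^2=o(1).
\]
Finally $T_t\to0$. Thus $\mathcal I_t\le1+o(1)$.

We finish with the van Trees argument~\cite{GL1995}.
By the reduction to $G$, after conditioning on the randomization, it suffices to consider an estimator $g(G)$ of $\psi(t)$.
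Clip $g$ to the interval $\psi([-\gamma,\gamma])$, whose length is at most $3\gamma$ for large $m$.
The squared error after clipping is at most the truncated loss before clipping.
Let $\beta(t)=\Ex_tg-\psi(t)$ and $\phi(t)=\gamma^{-1}\cos^2(\pi t/2\gamma)$.
Then $\phi$ is a density on $[-\gamma,\gamma]$ with $\int\phi'^2/\phi=\pi^2/\gamma^2$.
Lemma~\ref{lem:info} with $f=g-\Ex_tg$ gives $|(\Ex_tg)'|^2\le\mathcal I_t\operatorname{Var}_tg$.
Integration by parts and the Cauchy--Schwarz inequality yield
\[
\int\psi'\phi=\int\bigl\{(\Ex_tg)'\phi+\beta\phi'\bigr\}
\le\Bigl(\int(\operatorname{Var}_tg+\beta^2)\phi\Bigr)^{1/2}\Bigl(\int\mathcal I_t\phi+\frac{\pi^2}{\gamma^2}\Bigr)^{1/2}.
\]
The left side is $1+o(1)$, and the first integral on the right is the average risk of $g$.
\end{proof}

\section{Comparison with the CTLS solution}\label{sec:ctls}
The preceding results also identify what CTLS loses. Let $S_N=N^{\top}SN$ and
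\[
J_{\rm c}=S_N(S_N+s^2N^{\top}\Omega N)^{-1}S_N,\qquad
\lambda_m^{\rm c}=\lambda_{\min}\bigl(S_N(S_N+mN^{\top}D_0N)^{-1}S_N\bigr).
\]
In these expressions the projection onto $\ker A_0$ comes before the inversion, whereas in $J_N$ and $\lambda_m$ it comes after.

\begin{theorem}\label{thm:ctls}
We have $\lambda_m^{\rm c}\le\lambda_m$ and $J_{\rm c}\preceq J_N$.
The equality $J_{\rm c}=J_N$ holds if and only if $(S+s^2\Omega)^{-1}S$ maps $\ker A_0$ into itself.
Under Assumption~\ref{as:G}, if $\lambda_m^{\rm c}\to\infty$,
then the conclusion of Theorem~\ref{thm:normal} holds for $X_{\rm ctls}$ with $J_{\rm c}$ in place of $J_N$.
If $\lambda_m^{\rm c}\not\to\infty$, then $X_{\rm ctls}$ is inconsistent for a dense set of $X\in\mathcal X$.
\end{theorem}
\begin{proof}
By~\eqref{eq:var}, $u^{\top}J_Nu$ is the maximum of $2\beta^{\top}SNu-\beta^{\top}(S+s^2\Omega)\beta$ over $\beta\in\R^n$,
and $u^{\top}J_{\rm c}u$ is its maximum over $\beta\in\ker A_0$.
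The unrestricted maximizer is unique and equals $(S+s^2\Omega)^{-1}SNu$.
This proves the assertions on $J_{\rm c}$, and the same argument gives $\lambda_m^{\rm c}\le\lambda_m$.

Choose a basis $\widetilde N$ of $\ker A_0$ with $\widetilde N^{\top}D_0\widetilde N=\diag(0_{k'\times k'},I)$.
Let $X_*$ minimize $\|D_0X'\|_\F$ over $\mathcal X$, so that $\widetilde N^{\top}D_0X_*=0$, and let $Y_*,W_*$ correspond to $X_*$.
The matrix
$\widetilde P=\bigl[\left[\begin{smallmatrix}\widetilde N\\0\end{smallmatrix}\right]\ \ {-Y_*W_*^{-1/2}}\bigr]$
is a basis of $\ran P$ with $\widetilde P^{\top}D\widetilde P=\diag(0_{k'\times k'},I)$.
Hence $C\widetilde P$ follows the model~\eqref{eq:model} with no exact rows, $k'$ exact columns and design $\bar A\widetilde N$.
Its coefficient $X_{\rm r}$ is determined by $X=X_*+\widetilde NX_{\rm r}W_*^{1/2}$.
The substitution $Z=\widetilde PZ'$ turns~\eqref{eq:ctls} into the corresponding problem for $C\widetilde P$.
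By Lemma~\ref{lem:j0}, its solution is our estimator for the reduced model.

In the reduced model the matrix $W$ becomes $W_*^{-1/2}WW_*^{-1/2}$.
The matrix $J$ becomes $J_{\rm c}$, written in the basis $\widetilde N$.
Indeed, the maximization in the proof of Lemma~\ref{lem:H}(b) is now over $b\in\ran P$, that is, over $Lb\in\ker A_0$.
The quantity~\eqref{eq:lambda} is within constant factors of $\lambda_m^{\rm c}$.
Theorems~\ref{thm:normal} and~\ref{thm:nec} for the reduced model now give the remaining assertions,
because the law of $X_{\rm ctls}$ depends on the reduced design only through its Gram matrix.
\end{proof}

The following examples have $n=2$, $\ell=j=1$, $k=0$ and Gaussian errors.
Since $k=0$, they apply to both estimators of~\cite{Aishima2023a}.

\begin{example}[Loss of consistency]
Let $A_0=[1\ \ 0]$, and let the $i$th row of $\bar A$ be $[1\ \ i^{-1/3}]$.
Then $S_{11}=m$, $S_{12}\sim\frac32m^{2/3}$ and $S_{22}\sim3m^{1/3}$.
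By~\eqref{eq:var}, $\lambda_m\ge S_{12}^2/(S_{11}+m)\sim\frac98m^{1/3}$.
Theorem~\ref{thm:cons} shows that $\widehat X$ is strongly consistent and $\widehat X-X=O_P(m^{-1/6})$.
Constrained least squares would have the same rate if $\bar A$ were observed without noise.

In contrast, $\|\bar CP\|^2=O(m^{1/3})$. Hence $m^{-1/2}(P^{\top}GP-s^2I)$ has the same limit law as for pure noise,
namely that of an orthogonally invariant Gaussian symmetric matrix.
The direction of the Ritz vector therefore becomes uniformly distributed in $\ran P$,
and $X_{\rm ctls}$ is inconsistent for every $X$.
\end{example}

\begin{example}[An exact row that harms CTLS]
Let $\sigma=1$, $X=0$, $S=m\diag(1,\varepsilon^2)$ and $A_0=[1\ \ {-\varepsilon}]$, where $\varepsilon>0$ is fixed.
This design satisfies the hypothesis of Theorem~\ref{thm:Aishima}.
By Theorems~\ref{thm:normal} and~\ref{thm:ctls}, the asymptotic variance of $\sqrt m$ times the first estimated coefficient is
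\[
2\ \ \text{for TLS without the exact row},\qquad
\frac{1+3\varepsilon^2}{4\varepsilon^2}\ \ \text{for }X_{\rm ctls},\qquad
\frac{2(1+\varepsilon^2)}{1+3\varepsilon^2}<2\ \ \text{for }\widehat X .
\]
As $\varepsilon\to0$, imposing a correct equation by CTLS inflates this variance without bound.
\end{example}

\section{Analysis for a growing number of exact rows}\label{sec:high}
We now let all the dimensions be arbitrary.
In this section $k=0$, Assumption~\ref{as:G} holds, and the units are chosen so that $\sigma=1$. Put $r=p-j=d+\ell$.
For given $A_0$ and $\lambda>0$, let $\mathcal C(\lambda)$ be the set of pairs $(\bar A,X)$ with $\|X\|\le1$ and $\lambda_m\ge\lambda$.
The matrix $B_0=A_0X$ is part of the data.

\begin{theorem}[Minimax rate]\label{thm:high}
There are absolute constants $c_0$ and $c$ such that, for $m\ge c_0p$ and
$\varrho=\min\{1,\,r(\lambda+j)/\lambda^2\}$,
\[
c^{-1}\varrho\le\inf_{\widetilde X}\sup_{\mathcal C(\lambda)}\Ex\min\{\|\widetilde X-X\|^2,1\}
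\le\sup_{\mathcal C(\lambda)}\Ex\min\{\|\widehat X-X\|^2,1\}\le c\,\varrho .
\]
In particular, uniformly consistent estimation is possible if and only if $\lambda/\sqrt{p(p-j)}\to\infty$.
\end{theorem}

The term $rj/\lambda^2$ is the price of not knowing which of the $j$ instruments are informative.
Terms of this form are familiar from singular subspace estimation~\cite{CZ2018}, whose lower bound method we follow,
and from the theory of many weak instruments~\cite{CS2005}.

\begin{proof}
The letter $c$ denotes absolute constants, and $\xi$ denotes nonnegative random variables
whose moments of each order are bounded by absolute constants. Both may change from line to line.
For an $a\times b$ standard Gaussian matrix $M$, with probability at least $1-2e^{-t^2/2}$ we have
$|\,\|Mz\|-\sqrt a\,|\le\sqrt b+t$ for all unit vectors $z$~\cite[Corollary~5.35]{Vershynin2012}.
In particular, $\|M\|\le\xi\sqrt{a+b}$ and $\|M^{\top}M-aI\|\le\xi(\sqrt{ab}+b)$.

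\medskip\noindent\emph{Step 1: conditioning on the instruments.}
Complete $P$ to an orthogonal matrix $[P_0\ P]$. Then $CP_0$ and $CP$ are independent.
Let $[U_1\ U_2]$ be an orthogonal matrix, determined by $CP_0$, whose first $j$ columns $U_1$ span $\ran(CP_0)$. Put
\[
M_i=U_i^{\top}CP=\bar M_i+E_i,\qquad \bar M_i=U_i^{\top}\bar CP,\qquad G_i=M_i^{\top}M_i\qquad(i=1,2).
\]
Given $CP_0$, the matrices $E_i$ are standard Gaussian. Let $\Pi_i$ be the orthogonal projector onto $\ran\bar M_i$.
Both $\bar M_i$ vanish on the $\ell$-dimensional space $\mathcal Y=\ran(P^{\top}Y)\subset\R^r$.
Define $\bar F_2,\bar G_2,\bar H_2,\mu_2,H_2,\eta_2$ from the $(m-j)\times r$ matrix $M_2$ as we did from $C$.
The proof of Lemma~\ref{lem:det} uses no property of $\bar C$ other than the existence of a null vector when $D=I$,
so that lemma applies to $M_2$.

We have $\eta\le\xi\sqrt p$ and $\eta_2\le\xi\sqrt r$. If $c_0$ is large, the event
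$\mathcal E=\{\eta\le\sqrt m/4,\ \eta_2\le\sqrt{m-j}/4\}$ has probability at least $1-ce^{-m/c}$.
Lemma~\ref{lem:err} gives $\min\{\|\widehat X-X\|,1\}\le3\|\Delta\|$ and $\|\Delta\|^2\le c\ell\eta^2/\lambda$.
By the Cauchy--Schwarz inequality, the complement of $\mathcal E$ contributes at most $c\ell pe^{-m/c}/\lambda\le c/\lambda$ to the risk.
In Steps 2 and 3 we work on $\mathcal E$.

\medskip\noindent\emph{Step 2: the two blocks retain the information.}
For a unit vector $z\in\R^r$ put $\kappa=\|\bar H^{1/2}Pz\|$, $a=\bar CPz$ and $b=\bar G^{-1}\bar FPz$.
Since $LPz\in\ker A_0$ and the singular values of $L$ lie in $[1,\sqrt2]$,
Lemma~\ref{lem:H}(b) gives $\kappa\ge\sqrt\lambda\,\dist(z,\mathcal Y)$.
By Lemma~\ref{lem:H}(a),
\[
a^{\top}\bar Cb=b^{\top}\bar Gb=\kappa^2,\qquad \|a\|\,\|b\|\le(\kappa+\sqrt m)\,\kappa/\sqrt m .
\]
As $z$ varies, $a$ and $b$ stay in nonrandom subspaces of dimension at most $r$.
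The compression of $E$ to these subspaces has norm $e\le\xi\sqrt r$, and $e\le\eta$ because $a\in\ran\bar C$. Hence
\[
a^{\top}Cb\ge\kappa^2-e\|a\|\,\|b\|\ge\tfrac34\kappa^2-e\kappa .
\]
On the other hand, $U_2^{\top}Cb=M_2b'$ with $b'=P^{\top}b$, so
\[
a^{\top}Cb=(\bar M_1z)^{\top}U_1^{\top}Cb+z^{\top}\bar F_2b'+(\bar M_2z)^{\top}E_2b' .
\]
Lemma~\ref{lem:det} gives $\|Cb\|^2\le\frac32\kappa^2$ and $b'^{\top}\bar G_2b'\le2\|M_2b'\|^2\le3\kappa^2$.
The three terms are thus at most $2\kappa\|\bar M_1z\|$, $2\kappa\|\bar H_2^{1/2}z\|$
and $\eta_2\|a\|\,\|b\|\le\frac14\kappa^2+\eta_2\kappa$.
Hence $\kappa\le4\|\bar M_1z\|+4\|\bar H_2^{1/2}z\|+2(e+\eta_2)$.
Using $\|\Pi_1E_1\|\le\xi\sqrt r$ and~\eqref{eq:det2} for $M_2$, we obtain, for all unit vectors $z$ simultaneously,
\begin{equation}\label{eq:blocks}
\sqrt\lambda\,\dist(z,\mathcal Y)\le4\|\Pi_1M_1z\|+8\|H_2^{1/2}z\|+\xi\sqrt r .
\end{equation}

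\medskip\noindent\emph{Step 3: the upper bound.}
We have $P^{\top}GP=G_1+G_2$ and, by block inversion, $P^{\top}G^{-1}P=G_2^{-1}$.
In particular $\theta:=\mu^2/\mu_2^2\le1$.
Lemma~\ref{lem:det} gives $\mu\ge m-2\eta\sqrt m$ and $\mu_2\le m+2\eta_2\sqrt m$.
Therefore $\theta\ge1/9$ and $1-\theta\le\xi\sqrt{p/m}$.
Up to a multiple of $I$, the matrix $P^{\top}HP$ equals $G_1+(1-\theta)G_2+\theta H_2$.

Write $G_i=M_i^{\top}\Pi_iM_i+E_i^{\top}(I-\Pi_i)E_i$.
The last term differs from a multiple of $I$ by at most $\xi\sqrt{rp}$ for $i=1$ and by at most $\xi\sqrt{rm}$ for $i=2$.
Thus, up to a multiple of $I$, $P^{\top}HP$ equals $K+\Xi$, where
\[
K=M_1^{\top}\Pi_1M_1+(1-\theta)M_2^{\top}\Pi_2M_2+\theta H_2,\qquad \|\Xi\|\le\xi\sqrt{rp}.
\]
For unit vectors $z$, \eqref{eq:blocks} and~\eqref{eq:det3} give
\[
\lambda\dist(z,\mathcal Y)^2\le c\,z^{\top}Kz+\xi r,\qquad\text{and}\qquad z^{\top}Kz\le\xi r\quad\text{if }z\in\mathcal Y .
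\]
Fix one $\xi$ for these three bounds, and suppose that $\lambda$ exceeds a large constant multiple of $\xi\sqrt{rp}$.
By the Courant--Fischer theorem, the $\ell$ smallest eigenvalues of $K$ are at most $\xi r$,
and they are separated from the others by at least $\lambda/c$.
Every unit vector in the corresponding invariant subspace satisfies $\dist(z,\mathcal Y)^2\le c\xi r/\lambda$.
By the Davis--Kahan theorem~\cite{DK1970}, the sine of the largest angle between this subspace
and the corresponding subspace $\ran(P^{\top}\widehat Z)$ of $K+\Xi$ is at most $c\|\Xi\|/\lambda$.
Since $\|LPz\|\le\sqrt2\dist(z,\mathcal Y)$, we get
\[
\|\Delta\|^2\le c\,(\xi r/\lambda+\xi^2rp/\lambda^2).
\]
For smaller $\lambda$ this holds trivially, because $\|\Delta\|^2\le2$.
The risk is therefore at most $c\min\{1,r/\lambda+rp/\lambda^2\}$, which is at most $2c\varrho$ since $p=j+r$.

\medskip\noindent\emph{Step 4: the lower bound.}
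Let $u=\max\{d,\ell\}\ge r/2$. The unit ball of $\R^u$ contains at least $3^u$ points at mutual distance at least $1/3$.
Placing them in one column or one row, we obtain $d\times\ell$ matrices $\Theta$ of rank at most one, separated in the same way.
We draw $\Theta$ uniformly from this family and put $X=\varepsilon N\Theta$ with $0<\varepsilon\le1$. Then $B_0=0$.

Let $\Gamma$ be an independent $h\times d$ matrix of i.i.d.\ centered normal entries of variance $\tau$, where $h\ge c_0d$.
If $c_0$ is large, then $\Gamma^{\top}\Gamma\succeq(h\tau/4)I$ with probability at least $0.99$.
On this event, each of the following designs satisfies $\lambda_m\ge\lambda$.
\begin{itemize}
\item[(a)] Let $h=m$ and $\bar A=\Gamma N^{\top}$, with $\tau$ defined by $m\tau^2/(1+\tau)=16\lambda$.
Then $\lambda_m\ge(m\tau/4)^2/(m\tau/4+m)\ge\lambda$.
\item[(b)] If $j\ge c_0d$, let $h=j$ and $\tau=8\lambda/j$. Complete $N$ to an orthogonal matrix $[N_0\ N]$.
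Let the first $j$ rows of $\bar A$ be $\Gamma N^{\top}+\sqrt{2m}\,N_0^{\top}$, and let the others vanish.
Taking $b=N_0\Gamma v/\sqrt{2m}$ in~\eqref{eq:var} gives $v^{\top}N^{\top}J_0Nv\ge\|\Gamma v\|^2/2\ge\lambda\|v\|^2$.
\end{itemize}
In both cases, given $\Theta$, the first $h$ rows of $[AN\ \ B]$ are i.i.d.\ centered normal vectors with covariance
$I+\tau[I\ \ \varepsilon\Theta]^{\top}[I\ \ \varepsilon\Theta]$.
The rest of the data is independent of these rows and of $\Theta$.
With $x=\varepsilon^2\|\Theta\|^2$, the Kullback--Leibler divergence from the law for $\Theta=0$ is
\[
\frac h2\Bigl\{\tau x-\log\Bigl(1+\frac{\tau x}{1+\tau}\Bigr)\Bigr\}\le\frac{h\tau^2\varepsilon^2}{1+\tau}.
\]
Take $\varepsilon^2=\min\{1,u(1+\tau)/(10h\tau^2)\}$.
By Fano's inequality, any rule misidentifies $\Theta$ with probability at least $1-(u/10+\log2)/(u\log3)\ge1/4$.
Thus, with probability at least $0.24$, both $(\bar A,X)\in\mathcal C(\lambda)$ and $\|\widetilde X-X\|\ge\varepsilon/6$ hold.
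The minimax risk is therefore at least $\varepsilon^2/c$.

If $j\ge c_0d$, design (b) gives $\varepsilon^2\ge\varrho/c$.
Otherwise $\varrho\le(1+c_0)\min\{1,r/\lambda\}$, and design (a) gives the same conclusion.
Finally, $\varrho\to0$ if and only if $r^2/\lambda^2\to0$ and $rj/\lambda^2\to0$, which is the last assertion of the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined how much information exact rows and columns provide in the errors-in-variables model~\eqref{eq:model}.
The condition $\lambda_m\to\infty$ is necessary and sufficient for consistent estimation,
and $J_N$ gives the best attainable asymptotic variance under Gaussian errors.
The CTLS solution projects too early and reaches only the smaller matrix $J_{\rm c}$.
Appending the rows $[\,0\ \ \mu R_{22}^{-\top}]$ to the data removes this loss, with no tuning parameter and no knowledge of $\sigma$.
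The upper bounds rest on Lemma~\ref{lem:det}, and the matching lower bounds in fixed dimensions on Lemma~\ref{lem:info}.

Our lower bounds concern classes of designs described by their Gram matrices, as do the assumptions in the previous study.
They leave room for gains from further knowledge of the individual rows of $\bar A$ or of a non-Gaussian error law.
We do not claim that the logarithmic factor in Theorem~\ref{thm:cons}(ii) is sharp,
and Theorem~\ref{thm:high} is proved only for $k=0$.

\end{document}
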